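# Learning Mixed Membership Models without Knowing the Anchors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor methods for mixed membership models start from a split of the variables into anchor sets of sufficient rank. We show that the split only has to exist. If two unknown sets have full column rank $k$ and a third tells the components apart, the parameters can be computed in polynomial time from moments of order three, although finding the sets is NP-hard. With moments of order $2\ell+1$, the sets may have Kruskal rank as low as $1+(k-1)/\ell$. For three unknown, well-conditioned sets of full rank, a second algorithm needs a sample size polynomial in the size of the sets and logarithmic in the number of variables.

## 1 Introduction

In a mixed membership model, each observation of $p$ variables is generated from its own mixture of $k$ hidden components. Such models describe admixed populations, documents and survey responses. Their low-order moments are tensors of low rank [2, 27]. Once the variables are split into three groups of sufficient rank, a tensor decomposition yields the parameters [1, 3, 18].

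Tan and Mukherjee [23] made this approach scale to $p\gg k$. They fix three sets of anchor variables, chosen to have full column rank, and factorize $O(p/k)$ sub-tensors of size $O(k^3)$ that all contain the anchors. Their Theorems 5 and 6 show that the factors can be matched consistently. The anchors must be supplied, and every one of the nonconvex factorizations is assumed to be accurate.

Two difficulties arise when the anchors are unknown. The first is computational. A random split works when the parameters are incoherent [3]. Alternatively, one can complete the unobserved diagonal of the second moment, again under incoherence [15, 21]. In general this completion is NP-hard [25], and the algorithms of [20, 25] are at least exponential in $k$. The algorithms of [9, 12] for mixtures of product distributions are also exponential in $k$.

The second difficulty is statistical. The anchors may be a few variables among very many, so noise from the others must not be allowed to accumulate.

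This paper removes both assumptions of [23]. Theorem 1 recovers the parameters in polynomial time under a condition weaker than the existence of three full-rank anchor sets. It covers models whose second moment has no unique completion, and models whose whole parameter matrix has rank well below $k$. We know of no earlier polynomial-time guarantee under this condition when the split is unknown. Theorem 2 treats three unknown full-rank sets with much better tolerance to noise. When the anchors are known, both algorithms reduce the number of moments used from $O(pk^2)$ to $O(pk)+\mathrm{poly}(k)$, for variables of bounded dimension.

The main idea is to multiply each moment by a random determinant that vanishes whenever a variable is repeated. Testing disjointness by exterior products goes back to Lovász [19] and underlies extensor-coding [6]. Koszul flattenings [16] are a related device. We combine this idea with simultaneous diagonalization [18] and Khatri–Rao grouping [1, 5]. The second algorithm uses a potential in the spirit of Forster and operator scaling [10, 11], followed by the least-squares step of Jain and Oh [15]. That three full-rank sets determine the missing diagonal goes back to Anderson and Rubin [4].

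## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\sigma_r$ for the $r$-th largest singular value and $B^+$ for the pseudoinverse. The symbols $\otimes$ and $\odot$ denote the Kronecker and Khatri–Rao products, and $\preceq$ is the semidefinite order. The map $\operatorname{bd}$ keeps the diagonal blocks of a matrix. Throughout, $k\ge2$ and $\sigma,\beta\in(0,1)$.

**Standard facts.** We use the following results.

- **(F1)** [26] If $B$ has rank $r$ and $\|\hat B-B\|\le\varepsilon\le\sigma_r(B)/4$, the pseudoinverse of the best rank-$r$ approximation of $\hat B$ is within $O(\varepsilon/\sigma_r(B)^2)$ of $B^+$.
- **(F2)** [13] From $B\in\mathbb R^{N\times k}$ one can select, in polynomial time, $k$ rows with least singular value at least $\sigma_k(B)/\sqrt{1+4kN}$.
- **(F3)** [24] For $B,\hat B\in\mathbb R^{N\times k}$, some orthogonal $O$ satisfies $\|\hat B-BO\|_F\le2\|\hat B\hat B^\top-BB^\top\|_F/\sigma_k(B)$.
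- **(F4)** [7] If $f$ is a polynomial of degree at most $D$ and $E\subseteq[0,1]^u$ has volume $\lambda>0$, then $\max_{[0,1]^u}|f|\le(4u/\lambda)^D\sup_E|f|$.

## 3 Learning from Moments of Distinct Variables

### 3.1 The model

We use the generalized Dirichlet model of [23, 27]. A membership vector $x$ is drawn from $\mathrm{Dir}(\alpha)$. Given $x$, the vectors $b_1,\dots,b_p$ are independent with means $\theta_jx$, where $\theta_j\in\mathbb R^{d_j\times k}$ and $d_j\le d$. A categorical variable is encoded by its indicator vector. We assume $\|b_j\|\le1$.

As in [23], $\alpha_0=\sum_h\alpha_h$ is known. Put
$$m_h=\alpha_h/\alpha_0,\qquad \Phi_j=\theta_j\operatorname{diag}(m)^{1/2},$$
so that $\|\Phi_j\|_F\le1$. A *coordinate* $a$ is an entry of some $b_j$, and $\theta_a$, $\Phi_a$ are the corresponding rows. An estimate has *error* $\varepsilon$ if, after one permutation of the components, all entries of $\theta$ and $m$ are correct to within $\varepsilon$.

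### 3.2 Moments and hidden anchors

For a tuple $I$ of coordinates, let
$$\theta_{Ih}=\prod_{a\in I}\theta_{ah},\qquad \mu_I=\sum_hm_h\theta_{Ih}.$$
We can estimate $\mu_I$ when its coordinates belong to distinct variables. From $n$ samples, with probability $1-\beta$, all such moments of order at most $2\ell+1$ are obtained to within
$$\delta=O_\ell\Big((1+\alpha_0)^{2\ell}\sqrt{\log(pd/\beta)/n}\Big);\tag{1}$$
see Appendix A. In a mixture of product distributions the $\mu_I$ are the raw moments, so our algorithms apply there too.

For a set $\pi$ of variables, let $\bar\theta^\pi$ stack the row $\mathbf 1^\top$ and the matrices $\theta_j$, $j\in\pi$.

**Condition $H_\ell(\sigma)$.** There are disjoint sets of variables $\pi^0,\pi^1,\dots,\pi^{2\ell}$ such that:

- (a) for every $G\subseteq\{1,\dots,2\ell\}$ of size $\ell$, we have $\sigma_k\big((\bigodot_{g\in G}\bar\theta^{\pi^g})\operatorname{diag}(m)^{1/2}\big)\ge\sigma$;
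- (b) for all $h\ne h'$, some coordinate $a$ of $\pi^0$ has $|\theta_{ah}-\theta_{ah'}|\ge\sigma$.

We write $H_\ell$ if this holds for some $\sigma>0$. Three observations place the condition.

- $H_1$ is the condition of Leurgans, Ross and Abel [18] for some split of the variables. Three full-rank anchor sets imply it, but $\pi^0$ may be a single binary variable.
- $H_1$ does not make the second moment uniquely completable. Take $k\ge3$, two variables with invertible parameters, and a binary third variable satisfying (b). Choose $u\neq0$ with $\Phi_3u=0$ and put $U=I+uu^\top$. Replacing $\Phi_1,\Phi_2$ by $\Phi_1U,\Phi_2U^{-1}$ changes the diagonal blocks of $\Phi\Phi^\top$ and no others.
- Part (a) holds for some $\sigma>0$ if each $\bar\theta^{\pi^g}$, $g\ge1$, has Kruskal rank at least $1+(k-1)/\ell$. Indeed, a Khatri–Rao product of matrices with Kruskal ranks $k_1,k_2\ge1$ has Kruskal rank at least $\min(k,k_1+k_2-1)$ [22]. Counting $2$ for $\pi^0$, these lower bounds sum to $2k+2\ell$. This is exactly the Kruskal–Sidiropoulos–Bro uniqueness bound for $2\ell+1$ known groups [17, 22].

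### 3.3 Computational complexity

The algorithms receive a *pool* of $q$ variables that contains the hidden sets. With no prior knowledge, $q=p$. With three known full-rank anchor sets, $q\le3k$ suffices. We count real arithmetic operations, and treat singular value and eigenvalue decompositions as primitives of polynomial cost.

## 4 Two Algorithms

We first build a flattening that requires no split and use it to separate the components. We then develop a more stable procedure for three full-rank sets.

### 4.1 Flattening without a partition

Add to the pool $2\ell$ constant variables $c_1,\dots,c_{2\ell}$, each with the single row $\mathbf 1^\top$. Appending them to $I$ does not change $\mu_I$. Give $c_g$ the label $e_g\in\mathbb R^{2\ell}$, and give each original pool variable $j$ an independent uniform label $v_j\in[0,1]^{2\ell}$. Coordinates inherit the label of their variable.

There are at most $N=(qd+2\ell)^\ell$ ordered $\ell$-tuples of coordinates. For two such tuples, define
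$$C_{IJ}=\det(v_I,v_J)\,\mu_{(I,J)},$$
where $v_I$ is the $2\ell\times\ell$ matrix of labels. If a variable is repeated, the determinant is zero. Hence every entry of $C$ can be estimated.

The subscript $-j$ restricts to tuples that avoid variable $j$. For a coordinate $a$ of $j$ and tuples avoiding $j$, let
$$C^a_{IJ}=\det(v_I,v_J)\,\mu_{(I,J,a)}.$$

Put $\rho=\binom{2\ell}{\ell}$ and $r=\rho k$. Let $w_I\in\mathbb R^\rho$ list the maximal minors of $v_I$. Let $A$ be the matrix with $r$ columns and entries
$$A_{I,(h,G)}=\sqrt{m_h}\,\theta_{Ih}\,(w_I)_G.$$

**Lemma 1.** *There is a signed permutation matrix $\Omega$ with*
$$C=A(I_k\otimes\Omega)A^\top,\qquad C^a=A_{-j}(\operatorname{diag}(\theta_a)\otimes\Omega)A_{-j}^\top.$$
*Moreover, $\|A\|\le N$.*

*Proof.* Laplace expansion gives $\det(v_I,v_J)=w_I^\top\Omega w_J$, and both identities follow. By Hadamard's inequality, each row of $A$ has norm at most $\|w_I\|\le(2\ell)^{\ell/2}\le\sqrt N$. ∎

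### 4.2 Separating the hidden components

The algorithm uses the thresholds
$$\kappa=\Big(\frac{\sigma}{N^2}\Big(\frac{\beta}{24\ell q}\Big)^\ell\Big)^r,\qquad \Delta=\frac{\beta\sigma}{3k^2}.$$
With estimated moments, matrices are truncated to rank $r$ before pseudoinversion.

> **Algorithm 1.**
> 1. Draw the labels and form $C$. Keep an original pool variable $j$ if $\sigma_r(C_{-j,-j})\ge\kappa^2/2$. For such $j$, set $E_j=C_{:,-j}C_{-j,-j}^+$.
> 2. With independent uniform $\xi_a\in[0,1]$, form
> $$F=(qd+1)CC^++\sum_{j\text{ kept}}\ \sum_{a\text{ of }j}\xi_aE_jC^aE_j^\top C^+.$$
> 3. Discard the eigenvalues of modulus below $1/2$. Group the rest by joining those within $\Delta/2$ of each other. Let $P_1,\dots,P_k$ be the spectral projectors of the groups.
> 4. Let $I_0=(c_1,\dots,c_\ell)$, $J_0=(c_{\ell+1},\dots,c_{2\ell})$ and $I_a=(a,c_2,\dots,c_\ell)$. For each coordinate $a$ of a pool variable $j$, return
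> $$m_h=(P_hC)_{I_0J_0},\qquad \theta_{ah}=\frac{(P_hC)_{I_aJ_0}}{m_hv_{j1}}.$$
> 5. Apply (F2) to the rows $(\sqrt{m_h}\theta_{Ih})_h$, over $\ell$-tuples $I$ with distinct variables. For each coordinate $a$ outside the pool, solve the $k$ selected equations $\mu_{(I,a)}=\sum_hm_h\theta_{Ih}\theta_{ah}$.

**Lemma 2.** *Suppose that the moments are exact, that some variable is kept, and that $A_{-j}$ has rank $r$ for every kept $j$. Then*
$$F=A(\operatorname{diag}(\lambda)\otimes I_\rho)A^+,\qquad \lambda_h=qd+1+\sum_a\xi_a\theta_{ah}\ge1.$$
*If the $\lambda_h$ are distinct and $P_h$ is the spectral projector at $\lambda_h$, step 4 returns the true values.*

*Proof.* By Lemma 1, $C^+=A^{+\top}(I_k\otimes\Omega^\top)A^+$, and likewise for $C_{-j,-j}$. Thus $E_j=AA_{-j}^+$, and
$$E_jC^aE_j^\top C^+=A(\operatorname{diag}(\theta_a)\otimes I_\rho)A^+.$$
Together with $CC^+=AA^+$, this gives $F$. It follows that $P_h=A(e_he_h^\top\otimes I_\rho)A^+$, so
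$$(P_hC)_{IJ}=m_h\theta_{Ih}\theta_{Jh}\det(v_I,v_J).$$
The two determinants in step 4 equal $1$ and $v_{j1}$. ∎

All variables are read off from the same projectors, so no matching is needed.

### 4.3 Screening the variables

The second algorithm starts by selecting a few coordinates, using a thresholded form of maximum-volume pivoting. Let $B$ have rank at most $k$ and entries in $[-1,1]$. Let $\hat B$ be within $\delta\in(0,1/2)$ of $B$ entrywise.

Put $\zeta=4(k+1)^2\delta$. Score a square submatrix with rows $R$ and columns $T$ by $|\det\hat B_{RT}|/\zeta^{|R|}$. Start from the empty submatrix, which has score one, and make any of the following moves that more than doubles the score:

- delete a row and a column;
- replace a row;
- add a row and a column, provided no deletion qualifies.

**Lemma 3.** *The search ends after $O(k\log(1/\delta))$ moves, with $|R|\le k$. Every row of $B$ is then within $O(k^2\delta)$, entrywise, of a combination of the rows in $R$ with coefficients in $[-2,2]$.*

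*Proof.* Suppose $|R|=k+1$ and no deletion qualifies. By Cramer's rule, the entries of $\hat B_{RT}^{-1}$ are at most $2/\zeta$ in absolute value. Hence $\sigma_{k+1}(\hat B_{RT})\ge2(k+1)\delta$. But $B_{RT}$ is singular, so this value is at most $(k+1)\delta$, a contradiction.

The search therefore neither grows nor stops at size $k+1$. The score never exceeds $\delta^{-(k+1)}$, which bounds the number of moves.

At the end, let $z=\hat B_{aT}\hat B_{RT}^{-1}$ for a row $a$. No replacement qualifies, so $\|z\|_\infty\le2$. No addition qualifies, so the Schur complement formula gives $\|\hat B_{a:}-z\hat B_{R:}\|_\infty\le2\zeta$. Passing from $\hat B$ to $B$ adds at most $(2k+1)\delta$. ∎

### 4.4 Completion by balancing

Let $H$ be a symmetric block matrix of order $N'$ whose diagonal blocks are zero. The next routine fills in these blocks while rescaling them. Its second input $\varepsilon>0$ is the noise level.

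> **Algorithm 2.** Set $\eta=1/80$, $\tau=2\varepsilon/\eta$, $X=H$ and $S=\tau^{-1/2}I$. Repeat:
> 1. Compute $Y=S^\top XS$, $Q=(I+Y^2)^{-1}$ and
> $$R_1=\operatorname{bd}(YQ),\qquad R_2=I-2\operatorname{bd}(Q)+\tau S^\top S.$$
> 2. If $\|R_1\|_F>\eta$, set $X\leftarrow X-S^{-\top}R_1S^{-1}$.
> 3. Otherwise, if $\|R_2\|_F>\eta$, set $S\leftarrow S(I+Z)^{1/2}$ with $Z=-\eta R_2/(4\|R_2\|_F)$.
> 4. Otherwise return $X$.

**Lemma 4.** *Algorithm 2 makes $O(N'\log(1+\|H\|/\varepsilon))$ updates.*

*Proof.* Consider the potential
$$\log\det(I+Y^2)-\log\det(S^\top S)+\tau\operatorname{tr}(S^\top S).$$
The first term is nonnegative, and the initial $S$ minimizes the sum of the other two. The total decrease is therefore at most $N'\log(1+\|H\|^2/\tau^2)$.

Step 2 replaces $Y$ by $Y-R_1$. By concavity of $\log\det$, the potential changes by at most
$$-2\|R_1\|_F^2+\operatorname{tr}(QR_1^2)\le-\eta^2.$$
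In step 3, with $P=I+Z$, the change equals
$$\log\det(P^{-1}+YPY)-\log\det(I+Y^2)+\tau\operatorname{tr}(ZS^\top S).$$
Use concavity, $YQY=I-Q$ and $P^{-1}\preceq I-Z+2Z^2$. The change is at most $\operatorname{tr}(ZR_2)+2\|Z\|_F^2\le-\eta^2/8$. ∎

### 4.5 The procedure for three anchor sets

Let $s$ bound the total number of anchor variables, and let $\delta>0$ bound the error in the moments.

> **Algorithm 3.**
> 1. Color the pool variables independently and uniformly with $\lceil s^2/\beta\rceil$ colors. For each color $g$, screen the matrix $(\mu_{(a,b)})$ whose rows have color $g$ and whose columns have other colors. Let $\Psi_g$ consist of the unknown rows $\Phi_a$ for the selected $a$. Let $\Psi$ stack these blocks, with $N'$ rows in all.
> 2. Apply Algorithm 2 to the estimated off-diagonal blocks of $\Psi\Psi^\top$, with $\varepsilon=N'\delta$. Write the nearest positive semidefinite matrix of rank at most $k$ to the output as $\hat\Psi\hat\Psi^\top$.
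> 3. Fit a symmetric tensor $\mathcal T\in(\mathbb R^k)^{\otimes3}$ by least squares to the equations $\mathcal T(\hat\Psi_a,\hat\Psi_b,\hat\Psi_c)=\mu_{(a,b,c)}$, over selected coordinates of three different colors.
> 4. For a standard Gaussian vector $\xi$, compute unit eigenvectors $o_h$ of $\mathcal T(\cdot,\cdot,\xi)$, signed so that $\mathcal T(o_h,o_h,o_h)>0$. Estimate $m_h$ by $\mathcal T(o_h,o_h,o_h)^{-2}$ and column $h$ of $\Psi$ by $\hat\Psi o_h$.
> 5. For each color, use (F2) to select $k$ estimated rows $\Psi_b$ of other colors. For each coordinate $a$ of that color, solve $\mu_{(a,b)}=\langle\Phi_a,\Psi_b\rangle$ and set $\theta_a=\Phi_a\operatorname{diag}(m)^{-1/2}$. Variables outside the pool may use any color.

**Efficiency.** In Algorithms 1 and 3, a coordinate outside the pool costs $k$ moments and $O(k^2)$ operations. This is one moment per entry of $\theta$. Negative estimated moments need no special treatment. Categorical parameters can be projected onto the simplex at the end, which does not increase their Euclidean error.

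## 5 Provable Guarantees

### 5.1 Sufficient conditions for recovery

**Theorem 1.** *Fix $\ell\ge1$, and suppose that $H_\ell(\sigma)$ holds for unknown sets inside the pool. Algorithm 1 reads at most $(qd)^{O(\ell)}+pdk$ moments of order at most $2\ell+1$, and uses $(qd)^{O(\ell)}+O(pdk^2)$ operations.*

*There is $K=(qd/\sigma\beta)^{O_\ell(k)}$ such that, if the moments are accurate to $\delta\le1/K$, the output has error at most $K\delta$ with probability at least $1-\beta$.*

*For exact moments, the thresholds can be replaced by exact rank and equality tests. Recovery is then exact with probability one, and neither $k$ nor $\sigma$ need be known.*

*Proof.* The counts follow from the description of the algorithm, since $k\le N$.

*Rank.* Consider the special labels $v^*$ given by $v_j^*=e_g$ for $j\in\pi^g$, $g\ge1$, and by zero for the other original variables. For $G=\{g_1<\dots<g_\ell\}$, take the tuples whose $i$-th entry is $c_{g_i}$ or a coordinate of $\pi^{g_i}$. They have $w_I=e_G$.

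As $G$ varies, these rows of $A$ form a block-diagonal matrix after a permutation of the columns. Its blocks are the matrices in (a), so its $r$-th singular value is at least $\sigma$. By Cauchy–Binet, one of its $r\times r$ minors $f$ satisfies $|f(v^*)|\ge\sigma^rN^{-r/2}$.

This minor is a polynomial of degree at most $\ell r$ in the $2\ell q$ label entries. Apply (F4) to a sublevel set of $|f|$. With probability at least $1-\beta/3$,
$$|f(v)|\ge\sigma^rN^{-r/2}\Big(\frac{\beta}{24\ell q}\Big)^{\ell r}.$$
The rows of the minor avoid $\pi^0$, and $\|A\|\le N$. Hence
$$\sigma_r(A)\ge\sigma_r(A_{-j})\ge|f(v)|/N^{r-1}\ge\kappa\qquad(j\in\pi^0).\tag{2}$$
Also, $\min_jv_{j1}\ge\beta/(3q)$ with probability at least $1-\beta/3$. Assume both events.

*The kept variables.* Hats denote computed quantities. The errors in $\hat C$ and $\hat C^a$ have norm at most $N^2\delta$, which we may assume is below $\kappa^2/16$. By (2) and Lemma 1, $\sigma_r(C_{-j,-j})\ge\kappa^2$ for $j\in\pi^0$, so all of $\pi^0$ is kept. Conversely, every kept $j$ has $\sigma_r(C_{-j,-j})\ge\kappa^2/4$, so $A_{-j}$ has rank $r$.

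Let $F$ be formed from the exact moments and the same kept variables. Lemma 2 applies to it.

*Eigenvalue gaps.* For $h\ne h'$, condition on all $\xi_a$ except the one supplied by (b). This gives $\Pr(|\lambda_h-\lambda_{h'}|<\Delta)\le2\Delta/\sigma$. With probability at least $1-\beta/3$, all gaps are therefore at least $\Delta$.

*Perturbation.* Write $\lesssim$ for an inequality up to a factor $(N/\kappa)^{O(1)}$. By (F1), every computed pseudoinverse has error $\lesssim\delta$. Hence $\|\hat F-F\|\lesssim\delta$. By Lemma 2,
$$(zI-F)^{-1}=A\big((zI-\operatorname{diag}\lambda)^{-1}\otimes I_\rho\big)A^++z^{-1}(I-AA^+).$$
Its norm is at most $(N/\kappa+1)/\operatorname{dist}(z,\{0,\lambda_1,\dots,\lambda_k\})$.

Take $K$ to be a sufficiently large fixed power of $N/\kappa$. A Neumann series shows that every eigenvalue of $\hat F$ lies within $\Delta/10$ of $\{0,\lambda_1,\dots,\lambda_k\}$. Integrating the resolvent identity over $|z-\lambda_h|=\Delta/2$ shows that the corresponding projectors satisfy $\|\hat P_h-P_h\|\lesssim\delta$. In particular each $\hat P_h$ is nonzero, so step 3 finds exactly these projectors.

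Condition (a) gives $m_h\ge\sigma^2/N$. Thus the divisions in step 4 leave error $\lesssim\delta$. The exact matrix in step 5 contains a matrix from (a), so its $k$-th singular value is at least $\sigma$. By (F2), the selected system has an inverse of norm $\lesssim1$. The remaining coordinates therefore also have error $\lesssim\delta$.

*Exact moments.* Almost surely $f(v)\ne0$, all $v_{j1}\neq0$, and the $\lambda_h$ are distinct. Then $k=\operatorname{rank}(C)/\rho$. Keep those $j$ with $\operatorname{rank}C_{-j,-j}=\operatorname{rank}C$ and apply Lemma 2. ∎

By (1), the estimator converges at rate $n^{-1/2}$. Since $\log K$ is polynomial, polynomially many accurate digits of the moments suffice. However, $K$ itself is exponential in $k$, so Theorem 1 does not give a polynomial sample size. We turn to that question next.

### 5.2 Stability and sample size

**Theorem 2.** *Suppose the pool contains $t\ge3$ unknown disjoint sets, with at most $s$ variables in total, and that each set $\pi$ satisfies $\sum_{j\in\pi}\Phi_j^\top\Phi_j\succeq\sigma^2I$. There is*
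$$K=(sdk/\beta)^{O(1)}\,\sigma^{-O(1+\log k/\log t)}$$
*such that, given moments of order at most three accurate to $0<\delta\le1/K$, Algorithm 3 has error at most $K\delta$ with probability at least $1-\beta$.*

*It reads at most $q^2d^2+pdk+(sk/\beta)^{O(1)}$ moments, and uses $q^2d^2(sk/\beta)^{O(1)}\log(1/\delta)+O(pdk^2)$ operations.*

We need two lemmas. Call a family of blocks $\Psi_g$ *$\nu$-balanced* if there are matrices $0\preceq W_g\preceq I$ such that $G=\sum_g\Psi_g^\top W_g\Psi_g$ satisfies
$$\Psi_g^\top W_g\Psi_g\preceq\tfrac25G-\nu I\quad\text{for all }g.\tag{3}$$
For $\nu>0$ this implies $\Psi^\top\Psi\succeq G\succeq\nu I$. The weights $W_g$ appear only in the analysis.

**Lemma 5.** *Under the hypothesis of Theorem 2, the blocks $\Phi_j$ of the anchor variables are $\nu$-balanced with*
$$\nu=\frac{\sigma^{2D}}{20},\qquad D=\Big\lceil\frac{\log2k}{\log((4t-1)/10)}\Big\rceil.$$

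*Proof.* Let $\nu_*$ be the largest margin attainable in (3). It is the value of the bilinear game
$$\max_{0\preceq W_j\preceq I}\ \min_{Y_j\succeq0,\ \operatorname{tr}Y=1}\ \sum_j\operatorname{tr}\big(W_j\Phi_j(\tfrac25Y-Y_j)\Phi_j^\top\big),\qquad Y=\sum_jY_j.$$
By the minimax theorem, we can choose the $Y_j$ so that the positive parts of the matrices $\Phi_j(\frac25Y-Y_j)\Phi_j^\top$ have total trace $\nu_*$.

For $B\succeq0$, put $\omega(B)=\operatorname{tr}B(I+B)^{-1}$. This function is monotone. It is also subadditive, because $(I+B+B')^{-1}\preceq(I+B)^{-1}$. Apply both properties to the matrices $Y^{1/2}\Phi_j^\top\Phi_jY^{1/2}/z$ within each of the $t$ sets. For $z>0$ we get
$$\sum_j\omega(\Phi_jY\Phi_j^\top/z)\ge t\,\omega(\sigma^2Y/z).$$

Since $\|\Phi_j\|\le1$, we have $(Y+zI)^{-1}\succeq\Phi_j^\top(\Phi_jY\Phi_j^\top+zI)^{-1}\Phi_j$. Consequently,
$$\omega(Y/z)\ge\sum_j\operatorname{tr}\big(\Phi_jY_j\Phi_j^\top(\Phi_jY\Phi_j^\top+zI)^{-1}\big)\ge\frac{2t}5\,\omega(\sigma^2Y/z)-\frac{\nu_*}z.$$

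Put $\omega_i=\omega(\sigma^{-2i}Y)$, so that $1/2\le\omega_i<k$ for all $i\ge0$. If $\nu_*\le\nu$, then for $1\le i\le D$,
$$\omega_i\ge\frac{2t}5\omega_{i-1}-\frac1{20}\ge\frac{4t-1}{10}\omega_{i-1}.$$
This forces $\omega_D\ge k$, a contradiction. ∎

**Lemma 6.** *Let $\Psi$ be $\nu$-balanced, with $N'$ rows of norm at most one, and put $L=\Psi\Psi^\top$. If $\|H-(L-\operatorname{bd}L)\|\le\varepsilon$, the output of Algorithm 2 satisfies $\|X-L\|=O(N'^2\varepsilon/\nu)$.*

*Proof.* Write $X=L+D_0+E$, where $D_0$ is block diagonal and $\|E\|\le\varepsilon$. At termination $\tau S^\top S\preceq2I$, so $\|S^\top ES\|\le\eta$. Define
$$\tilde L=S^\top LS,\quad \tilde D=S^\top D_0S,\quad Y_0=\tilde L+\tilde D,\quad Q_0=(I+Y_0^2)^{-1}.$$
We have $(Y-\mathrm iI)^{-1}=YQ+\mathrm iQ$, and this resolvent is $1$-Lipschitz in the symmetric matrix $Y$. The stopping rule therefore gives
$$\|\operatorname{bd}(Y_0Q_0)\|\le2\eta,\qquad \|\operatorname{bd}Q_0-\tfrac12(I+\tau S^\top S)\|\le2\eta.$$

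Put $R_0=\operatorname{bd}(Y_0Q_0)$, so that $R_0\tilde D+\tilde DR_0\preceq2\eta(I+\tilde D^2)$. Expanding $\tilde L=Y_0-\tilde D$ gives
$$\begin{aligned}\operatorname{bd}(\tilde LQ_0\tilde L)&=I-\operatorname{bd}Q_0-R_0\tilde D-\tilde DR_0+\tilde D(\operatorname{bd}Q_0)\tilde D\\&\succeq c(I+\tilde D^2)-\tfrac\tau2S^\top S,\end{aligned}$$
where $c=\frac12-4\eta=\frac9{20}$. Now set
$$M=\Psi^\top SQ_0S^\top\Psi,\qquad M_g=\Psi_gM\Psi_g^\top,\qquad \Gamma=S^{-\top}(I+\tilde D^2)S^{-1}.$$
The matrix $\Gamma$ is block diagonal, and the last inequality becomes
$$M_g\succeq c\,\Gamma_g-\tfrac\tau2I.\tag{4}$$

Let $B=[-\tilde D,\ I]$. Then $\tilde L=B[I,\ Y_0]^\top$ and $B^\top(BB^\top)^{-1}B\preceq I$. Hence $\tilde L(I+\tilde D^2)^{-1}\tilde L\preceq Q_0^{-1}$. Conjugating by $Q_0S^\top\Psi$ yields
$$\sum_gM\Psi_g^\top\Gamma_g^{-1}\Psi_gM\preceq M.\tag{5}$$

Expanding $(M_g-c\Gamma_g)\Gamma_g^{-1}(M_g-c\Gamma_g)\succeq0$ and using (4),
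$$M_g\Gamma_g^{-1}M_g\succeq2cM_g-c^2\Gamma_g\succeq cM_g-\tfrac{c\tau}2I.$$
Take the trace of (5) against $\frac25G$ and apply (3):
$$\tfrac25\operatorname{tr}(GM)\ge\sum_g\operatorname{tr}(W_gM_g\Gamma_g^{-1}M_g)\ge c\operatorname{tr}(GM)-\tfrac{c\tau N'}2.$$
Thus $\nu\|M\|\le\operatorname{tr}(GM)\le\frac92\tau N'$. By (4), $\|\Gamma\|=O(\tau N'^2/\nu)$. Finally, $\pm2\tilde D\preceq I+\tilde D^2$ gives $\pm2D_0\preceq\Gamma$, and $\tau=160\varepsilon$. ∎

*Proof of Theorem 2.* Take $\nu$ and $W_j$ from Lemma 5. Now $\lesssim$ hides a fixed polynomial in $s,d,k,1/\beta,1/\nu$, and $K$ is a sufficiently large such polynomial. Note that $\sigma\ge\nu$ and $m_h\ge\sigma^2/s$.

*Step 1.* With probability at least $1-\beta/2$, the anchor variables receive distinct colors. Each color then misses some anchor set entirely.

Let $a$ have color $g$. Lemma 3 gives a row $z$ with $\|z\|_\infty\le2$ such that $\Phi_a-z\Psi_g$ has inner product $O(k^2\delta)$ with every row of that anchor set. Hence $\|\Phi_a-z\Psi_g\|\lesssim\delta$.

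For an anchor variable $j$ of color $g$, it follows that $\|\Phi_j-Z_j\Psi_g\|\lesssim\delta$ for some $Z_j$ with $\|Z_j\|^2\le4dk$. Give this color the weight $Z_j^\top W_jZ_j/(4dk)$, and give colors without anchors the weight zero. After multiplication by $4dk$, each side of (3) has changed by $\lesssim\delta$. Thus $\Psi$ is $\nu'$-balanced with $\nu'=\nu/(8dk)$.

*Step 2.* We have $N'\le k\lceil s^2/\beta\rceil$. Lemma 6 and (F3) give an orthogonal $O$ with $\|\hat\Psi-\Psi O\|\lesssim\delta$.

*Step 3.* Let $B_g$ be the terms $\Psi_g^\top W_g\Psi_g$ for the new weights, and let $G$ be their sum. The normal matrix of the least-squares problem formed with $\Psi$ dominates
$$\sum_{g,g',g''\text{ distinct}}B_g\otimes B_{g'}\otimes B_{g''}\succeq G\otimes\tfrac35G\otimes\tfrac15G\succeq\tfrac3{25}\nu'^3I.$$
Here we summed first over $g''$ and then over $g'$, using (3). The same lower bound holds for $\Psi O$.

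With $\Psi O$ and exact moments, the equations are solved by $\sum_hm_h^{-1/2}(O^\top e_h)^{\otimes3}$. The fitted tensor is therefore within $\lesssim\delta$ of this one.

*Step 4.* The exact contraction has eigenvectors $O^\top e_h$. Its eigenvalues are independent Gaussians with variances $1/m_h\ge1$. With probability at least $1-\beta/2$, their gaps exceed $\beta/(2k^2)$ and $\|\xi\|^2\le4k/\beta$. Perturbation of simple eigenvectors of a symmetric matrix then recovers the $O^\top e_h$, and hence $m$ and $\Psi$, with error $\lesssim\delta$.

*Step 5.* Deleting one block of $\Psi$ leaves a Gram matrix that dominates $\frac35G$. By (F2), each selected system has an inverse of norm $\lesssim1$. Every $\theta_a$ thus has error $\lesssim\delta$.

The operation count follows from Lemmas 3 and 4. ∎

By (1), error $\varepsilon\le1$ is reached with probability $1-2\beta$ from
$$n=O\big((1+\alpha_0)^4K^2\varepsilon^{-2}\log(pd/\beta)\big)$$
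samples, even when the pool consists of all $p$ variables. For three sets and constant $\sigma$, the factor $K$ is polynomial in $s$, $d$, $k$ and $1/\beta$. For $t=k^{\Omega(1)}$ sets, it is polynomial in $1/\sigma$ as well.

## 6 Results on Two Explicit Families

### 6.1 Sharpness of the condition

In the following models, no variable used by $H_\ell$ can be spared, even if the whole distribution is known.

**Theorem 3.** *Let $\ell$ divide $k-1$. There is a model with $2k-1$ binary variables that satisfies $H_\ell$ and becomes unidentifiable when any one variable is deleted.*

*Proof.* Take $0<z_1<\dots<z_k$. Let variable $j\in\{1,\dots,2k-1\}$ have success probability $1/(j+z_h)$ in component $h$.

Any $k-1$ of these rows, together with $\mathbf 1^\top$, are linearly independent. Otherwise a nonzero rational function with numerator of degree at most $k-1$ would have $k$ zeros. So $H_\ell$ holds with $2\ell$ groups of size $(k-1)/\ell$ and one variable in $\pi^0$.

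Delete a variable. By partial fractions, every remaining $\mu_I$ over distinct variables is a fixed linear combination of $1$ and the $2k-2$ numbers $\sum_hm_h/(j+z_h)$. These numbers determine the distribution, by Appendix A.

They are smooth functions of the $2k-1$ free parameters $(m,z)$. On an open dense set their Jacobian has locally constant rank, so the fibers there have positive dimension. Choose a point that lies in this set for each of the finitely many deletions. ∎

### 6.2 Hardness of finding the anchors

Our algorithms never find the hidden sets. Unless $\mathrm P=\mathrm{NP}$, the sets cannot be found in deterministic polynomial time even from the true parameters.

**Theorem 4.** *Given $\theta$ for variables with three categories, it is NP-hard to decide whether $H_1$ holds, and whether three disjoint full-rank sets exist.*

*Proof.* Take a cubic graph on the vertices $1,\dots,k-1$. For each edge $\{u,u'\}$, create a variable equal to $1$ in component $u$, to $2$ in component $u'$, and to $0$ in every other component, including $k$.

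If a set of edges misses a vertex $u$, its parameter columns $u$ and $k$ coincide. It then neither has full rank nor separates the components. If it covers all vertices, its row space contains $e_1^\top,\dots,e_{k-1}^\top$ and $\mathbf 1^\top$, so it has full rank.

Both properties are therefore equivalent to the existence of three disjoint edge covers. In a cubic graph, these are the color classes of a proper 3-edge-coloring. Deciding whether one exists is NP-complete [14]. ∎

## 7 Conclusions

Anchor sets need only exist for a mixed membership model to be recovered from its moments in polynomial time. Two full-rank sets and a separating set suffice, and higher moments allow rank-deficient sets. With three full-rank sets, the sample size is logarithmic in the number of variables.

Two questions remain open here. For three hidden sets and $\sigma=1/\mathrm{poly}(k)$, our sample bound is quasi-polynomial in $k$, and we do not know whether polynomial time and sample size can be achieved together. We also do not cover every triple satisfying Kruskal's inequality, which [23] mentions as another source of identifiability.

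## Appendix A: Dirichlet Moments of Every Order

The following conversion is known; see [2, 23] for order three and [8] for general order.

Let $\gamma\sim\mathrm{Gamma}(\alpha_0)$ be independent of $x$. The entries of $\gamma x$ are independent $\mathrm{Gamma}(\alpha_h)$ variables, with $i$-th cumulants $(i-1)!\,\alpha_h$. The joint cumulant of $(\gamma\theta_ax)_{a\in I}$ is therefore $(|I|-1)!\,\alpha_0\mu_I$.

For a set $B$ of coordinates of distinct variables, conditional independence gives
$$\mathbb E\prod_{a\in B}\gamma\theta_ax=(\alpha_0)_{|B|}\,\mathbb E\prod_{a\in B}b_a,$$
where $(\alpha_0)_i$ is the rising factorial. The moment–cumulant formula, a sum over the partitions $\mathcal B$ of $I$, now reads
$$\mu_I=\frac1{\alpha_0(|I|-1)!}\sum_{\mathcal B}(-1)^{|\mathcal B|-1}(|\mathcal B|-1)!\prod_{B\in\mathcal B}\Big((\alpha_0)_{|B|}\,\mathbb E\prod_{a\in B}b_a\Big).$$
This relation is triangular, so the $\mu_I$ also determine the raw moments of distinct variables. For categorical data, they determine the distribution.

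For $|I|\le2\ell+1$, the right side is a polynomial in raw moments lying in $[-1,1]$, with coefficients $O_\ell((1+\alpha_0)^{2\ell})$. Substitute sample means. Hoeffding's inequality and a union bound over the $(pd)^{O(\ell)}$ raw moments give (1).
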